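\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\TT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Active Corner Theorem\\ for Translating Convex Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The active corner method of Kheterpal, Tang and Jeannin gives a quantifier-free test of whether a convex polygon, translating along finitely many smooth planar arcs with fixed active corners, hits a point obstacle.
We prove their equivalence theorem by one extremal argument, which needs no slope estimates and no symmetry of the polygon.
Their test is exact in the rotated coordinates of their proof, and in the original coordinates for polygons symmetric about both axes.
After a change of one slope, it is exact in the original coordinates for every convex polygon of nonzero area.
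Two examples show that some such change is needed.
\end{abstract}

\section{Introduction}

A vehicle that occupies a convex polygon $P$ and translates along a planar trajectory $\TT$ avoids an obstacle $q=(x_O,y_O)$ exactly when
\begin{equation}
\forall X\in\TT,\quad q\notin X+P.
\label{eq:implicit}
\end{equation}
This \emph{implicit formulation} ranges over infinitely many positions, so a runtime monitor cannot evaluate it directly.
Kheterpal, Tang and Jeannin~\cite{KTJ} replace it by an \emph{explicit formulation} without quantifiers.
They cut $\TT$ into segments on which the same two \emph{active corners} of $P$ are outermost.
They then ask whether $q$ lies between the paths of these corners, or in a copy of $P$ at an end of a segment.
Their main theorem is that the two formulations agree.

The proof in~\cite{KTJ} is written for regular, centrally symmetric polygons.
It rotates each segment, derives interval estimates in three regions for soundness, and examines three sign cases for completeness.
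In this paper a single observation replaces these steps: among all colliding positions, choose one that brings the line through the active corners closest to the obstacle.
By convexity, either the obstacle is then on the chord joining those corners, or the vehicle is at an end of the segment.

This is Lemma~\ref{lem:chord}, and it contains all the geometry.
A second short lemma checks the clauses that the formula uses in unrotated coordinates, which the proof in~\cite{KTJ} does not examine.
The only tools are convexity and the extreme, mean and intermediate value theorems.

\section{Overview}

Following the configuration space method~\cite{LP}, we shrink the vehicle to a point and grow the obstacle to the polygon $K=q-P$.
A collision on a segment $\Gamma$ of the trajectory is then a point of $\Gamma\cap K$.

Take a rectangle and a climbing segment (Figure~\ref{fig:proof}).
The active corners give the descending diagonal $D$ of $K$, and every climbing line through a point of $K$ meets $D$.
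Suppose that $X\in\Gamma\cap K$, and follow $\Gamma$ toward the line of $D$, stopping at a point $Y$ before that line is reached.
The secant $XY$ climbs, so it goes on to hit $D$ at a point $Z$.
Thus $Y$ lies between two points of $K$ and is itself in $K$.

The segment therefore stays in $K$ until it ends or reaches $D$.
The explicit formulation tests for precisely these two outcomes.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=1.4]
\draw[fill=gray!15] (-2,-1) rectangle (2,1);
\draw[thick,blue] (-2,1) -- (2,-1);
\draw[thick,purple,domain=-2.5:0.85,smooth,variable=\t]
  plot ({\t},{0.5*\t+0.1+0.18*(\t+1.6)*(\t+0.9)});
\draw[dashed] (-1.6,-0.7) -- (-0.1,0.05);
\fill (-1.6,-0.7) circle (1pt) node[above] {$X$};
\fill (-0.9,-0.35) circle (1pt) node[above] {$Y$};
\fill (-0.1,0.05) circle (1pt) node[below] {$Z$};
\fill (-2,1) circle (1pt) node[left] {$U$};
\fill (2,-1) circle (1pt) node[right] {$V$};
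\node at (1.6,0.65) {$K$};
\node[blue] at (1.15,-0.35) {$D$};
\node[purple] at (1.03,1.25) {$\Gamma$};
\end{tikzpicture}
\caption{Since $X$ and $Z$ lie in $K$, so does $Y$.}
\label{fig:proof}
\end{figure}

\section{Algorithm}

This section restates the construction of~\cite{KTJ}, with one added parameter.

\subsection{Preliminaries}

Let $P$ be a closed convex polygon of nonzero area, and put $w=\max_{p\in P}|p_x|$.
We describe pieces of trajectory of the form $y=f(x)$.
For a piece $x=f(y)$, exchange the coordinates throughout.

\subsection{Active Corners}

A pair $(u,v)$ of vertices is \emph{active} for a slope $s$ if $u$ minimizes and $v$ maximizes $y-sx$ over $P$.
This is the angle condition of~\cite{KTJ}, since a line through a vertex supports $P$ exactly when its direction lies between those of the two adjacent sides.
Once the pair is fixed, we also call $s$ an \emph{active slope}.

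Write $e=v-u$ and $\sigma(s)=e_y-se_x$.
Let $\delta>0$ be the length of some vertical line segment in $P$.
The function $y-sx$ varies by at least $\delta$ over $P$, so
\begin{equation}
\sigma(s)\ge\delta\quad\text{for every active slope } s.
\label{eq:delta}
\end{equation}

\subsection{Segments and Transition Points}

A \emph{segment} is the graph $\Gamma$ of a continuous function $f$ on a closed interval with ends $-\infty\le a<b\le\infty$, such that $f$ is differentiable on $(a,b)$ and one pair $(u,v)$ is active for all the slopes $f'(t)$.
Its \emph{endpoints} are $A=(a,f(a))$ and $B=(b,f(b))$, where these exist.

Cutting a $C^1$ piece at its \emph{transition points}, where the active corners change, produces segments.
(The two corners cannot trade roles between cuts, because $\sigma(f')$ is continuous and never zero.)
We assume that $\TT$ is a finite union of segments.
The formula of~\cite{KTJ} presupposes this as well: it has one clause for each segment and places a copy of $P$ at each endpoint.
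Segments need not join up.

\subsection{Generic Explicit Formulation}

Fix a segment and a number $m$.
Extend $f$ to a continuous function $g$ on $\mathbb{R}$ that has slope $m$ to the left of $a$ and to the right of $b$.
Put $U=q-u$ and $V=q-v$, and define
\begin{align*}
\ell(X)&=e_y(X_x-U_x)-e_x(X_y-U_y),\\
\eta(X)&=X_y-g(X_x).
\end{align*}
The explicit formulation declares $q$ unsafe if, for some segment,
\begin{equation}
\begin{split}
&\big(\,a-w<x_O<b+w\ \wedge\ \ell(A)\le 0\le\ell(B)\\
&\qquad\wedge\ \eta(U)\,\eta(V)\le 0\,\big)\\
&\vee\ q\in A+P\ \vee\ q\in B+P.
\end{split}
\label{eq:explicit}
\end{equation}
Conditions that refer to a missing endpoint are omitted.

With $m=0$ this is the test of~\cite[Section~III]{KTJ} for the active pair.\footnote{Numbering refers to the arXiv version. We take the offsets from Equation~(4) and Section~III-D there, since some are misprinted in Equation~(6). The optional comparison of all pairs of vertices is treated in our appendix.}
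Indeed, $\ell(A)\le0\le\ell(B)$ says that $q$ lies between the line through $A+u,\,A+v$ and the line through $B+u,\,B+v$.
The factor $\eta(U)=y_O-g(x_O-u_x)-u_y$ is the height of $q$ above the extended path of the corner $u$, and similarly for $\eta(V)$.
The last two terms are the ``notches'' of~\cite{KTJ}.

\section{Proof of Equivalence}

\begin{theorem}
\label{thm:main}
Let $P$ be a convex polygon of nonzero area and $\TT$ a finite union of segments.
For each segment choose $m$ with $\sigma(m)>0$, for instance any active slope.
Then $q$ violates \eqref{eq:implicit} if and only if \eqref{eq:explicit} holds for some segment.
\end{theorem}

The equivalence proved in~\cite{KTJ} is the case in which $e$ is vertical and $m=0$; see Section~\ref{sec:rotated}.

\subsection{Proof Preliminaries}

Both sides of the theorem are disjunctions over segments, so we fix one segment $\Gamma$.
Let $K=q-P$.
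Then $q\in X+P$ if and only if $X\in K$.

Let $D$ be the chord $[U,V]$ of $K$, and let $L=\{\ell=0\}$ be the line containing it.
Since $U$ and $V$ are vertices of the convex polygon $K$, we have $K\cap L=D$.
By \eqref{eq:delta}, $\ell$ increases strictly along $\Gamma$:
\begin{equation}
\tfrac{d}{dt}\,\ell(t,f(t))=\sigma(f'(t))\ge\delta .
\label{eq:increasing}
\end{equation}

\subsection{Reduction to the Chord}

\begin{lemma}
\label{lem:chord}
$\Gamma$ meets $K$ if and only if $\Gamma$ meets $D$ or has an endpoint in $K$.
\end{lemma}

\begin{proof}
The ``if'' direction holds because $D\subseteq K$.
For the converse, choose $X$ in the compact set $\Gamma\cap K$ with $|\ell(X)|$ least.
If $\ell(X)=0$, then $X\in D$.
Suppose that $\ell(X)\neq0$ and that $X$ is not an endpoint.
By \eqref{eq:increasing}, some $Y\in\Gamma$ has $\ell(Y)$ strictly between $\ell(X)$ and $0$.

By the mean value theorem, the slope $s$ of the line $XY$ is active.
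The value of $y-sx$ at $X\in K$ therefore lies between its values at $U$ and $V$, so this line meets $D$ at a point $Z$.
Since $\ell$ is affine and $\ell(Z)=0$, the point $Y$ lies between $X$ and $Z$.
By convexity $Y\in K$, contrary to the choice of $X$.
\end{proof}

\subsection{The Crossing Test}

\begin{lemma}
\label{lem:cross}
If $\sigma(m)>0$, then $\Gamma$ meets $D$ if and only if $\ell(A)\le0\le\ell(B)$ and $\eta(U)\eta(V)\le0$.
\end{lemma}

\begin{proof}
Let $G=\{\eta=0\}$ be the graph of $g$.
With at most two exceptional parameter values in each line,
\begin{equation}
\begin{aligned}
\tfrac{d}{dt}\,\ell(t,g(t))&=\sigma(g'(t))>0,\\
\tfrac{d}{dr}\,\eta(V+re)&=\sigma(g'(V_x+re_x))>0.
\end{aligned}
\label{eq:rates}
\end{equation}
(If $e_x=0$, both derivatives are simply $e_y$.)
So $\ell$ increases strictly along $G$, and $\eta$ increases strictly along $L$.
The intermediate value theorem gives
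\begin{align*}
\ell(A)\le0\le\ell(B)&\iff\Gamma\text{ meets }L,\\
\eta(U)\eta(V)\le0&\iff G\text{ meets }D.
\end{align*}
Here a missing endpoint imposes no condition, because $\ell$ is unbounded in that direction by \eqref{eq:increasing}.
As $G$ and $L$ share at most one point, both statements hold exactly when $\Gamma$ meets $D$.
\end{proof}

\subsection{Soundness and Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If an endpoint lies in $K$, there is a collision and \eqref{eq:explicit} holds.
Otherwise, by the two lemmas, a collision is equivalent to the conditions on $\ell$ and $\eta$ in \eqref{eq:explicit}.
A collision also implies the remaining condition on $x_O$, since it occurs at some $t\in(a,b)$ with $|x_O-t|\le w$.
\end{proof}

\section{Applications}

We now specialize to $m=0$, the choice made in~\cite{KTJ}.

\subsection{Rotated Coordinates}
\label{sec:rotated}

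\begin{corollary}
For every convex polygon of nonzero area, the test with $m=0$ is exact when each segment is written in coordinates rotated so that $e$ points straight up.
\end{corollary}

\begin{proof}
The new abscissa is $\ell/|e|$ plus a constant.
By \eqref{eq:increasing}, $\Gamma$ is still the graph of a continuous function on a closed interval, differentiable in its interior.
Rotation preserves supporting lines, so $(u,v)$ remains active.
Now $\sigma(0)=|e|>0$, and Theorem~\ref{thm:main} applies.
\end{proof}

For a centrally symmetric polygon we have $v=-u=(0,h)$ in these coordinates.
The first disjunct of \eqref{eq:explicit} becomes
\[
a\le x_O\le b\ \wedge\ (y_O-f(x_O))^2\le h^2,
\]
which is the form treated in~\cite[Section~IV and Appendix~C]{KTJ}.
It says directly that $\Gamma$ meets the vertical chord $D$.
Thus Lemma~\ref{lem:chord} alone replaces the middle segment, left endpoint, right endpoint and tightness proofs given there.

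\subsection{Polygons Symmetric About the Axes}

The next case includes the rectangle and the hexagon of the two aircraft case studies in~\cite{KTJ}.

\begin{corollary}
If $P$ is symmetric about both coordinate axes, the test with $m=0$ is exact in the original coordinates.
\end{corollary}

\begin{proof}
Comparing $u$ and $v$ with their mirror images in the $x$-axis gives $u_y\le0\le v_y$.
If $e_y>0$, Theorem~\ref{thm:main} applies.
Otherwise $u$ and $v$ are the ends of the chord that the $x$-axis cuts from $P$.
By symmetry and convexity they are $(\pm w,0)$, so $D=[x_O-w,x_O+w]\times\{y_O\}$.

The derivatives in \eqref{eq:rates} are still nonnegative.
This suffices for the ``only if'' direction of Lemma~\ref{lem:cross}, so a collision implies \eqref{eq:explicit} as before.

Conversely, a notch is a collision, so suppose that the first disjunct of \eqref{eq:explicit} holds.
Then $G$ meets $D$ at a point $Z$.
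If $Z\in\Gamma$, we have a collision.
If $Z_x<a$, then $f(a)=y_O$ and $x_O-w\le Z_x<a<x_O+w$, so $A\in D$.
Likewise $Z_x>b$ gives $B\in D$.
\end{proof}

\subsection{Tilted Polygons}

The hypothesis on $m$ cannot simply be dropped.
Take $m=0$ and $f(x)=4x-7$ on $[0,3]$, so that $A=(0,-7)$ and $B=(3,5)$.

\emph{A missed collision.}
Let $P$ be the rhombus $|x+y|+6|x-y|\le12$, with vertices $\pm(6,6)$ and $\pm(1,-1)$, and let $q=(0,0)$.
Then $K=P$ contains $(7/3,7/3)\in\Gamma$, but neither $A$ nor $B$.
The values of $\eta$ at the four vertices are $1,1,2,8$.
Hence \eqref{eq:explicit} is false, whichever pair of vertices is compared.

\emph{A false alarm.}
Let $P$ be the square with vertices $\pm(2,1)$ and $\pm(-1,2)$, and let $q=(4.9,5)$.
Then $w=2$, $U=(2.9,4)$ and $V=(6.9,6)$.
On $K$ we have $y-4x\le-7.6$, so $K$ misses $\Gamma$.
Yet \eqref{eq:explicit} holds, because $-2<4.9<5$, $\ell(A)=-38.2$, $\ell(B)=3.8$ and $\eta(U)\eta(V)=-0.6$.

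In both examples a horizontal ray of $G$ crosses $L$ a second time.
They do not contradict the equivalence proved in~\cite{KTJ}, since adding horizontal rays does not commute with rotation.
They concern the formula in unrotated coordinates, and we have not tested the accompanying software.
By Theorem~\ref{thm:main}, taking $m=4$ corrects both answers.

\section{Related Work}

The active corner method, its formula and its equivalence theorem are due to Kheterpal, Tang and Jeannin~\cite{KTJ}.
The closest later work we know is by Kheterpal and Jeannin~\cite{KJ}, who report work in progress on PVS certificates and announce a geometrically simpler approach.
We could consult only part of its abstract, so we cannot compare the two arguments in detail or rule out an overlap with Lemma~\ref{lem:chord}.

The underlying geometry is older.
Passing to $q-P$ is the configuration space construction of Lozano-P\'erez~\cite{LP}.
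Matching tangent directions with supporting vertices is the basis of the convolution of Guibas, Ramshaw and Stolfi~\cite{GRS}; see~\cite{LKE} for Minkowski sums with curved boundaries.
In computer graphics, Plass~\cite{Plass} assembled strokes of a polygonal pen from strokes of line segments, which anticipates the reduction to a chord.
In convex geometry, a chord such as $D$ is called an affine diameter~\cite{BHS}.
Lemma~\ref{lem:cross} adapts the textbook straddling test for two line segments~\cite[Section~33.1]{CLRS} to the case in which one of them is curved.
Our proofs rely on no result from these works.

\section{Conclusion and Future Work}

Apart from its notches, the active corner formula tests whether a curve crosses a chord, and one use of convexity shows that this test finds every remaining collision.
Neither lemma depends on the number or the arrangement of the vertices.
A natural next step is to formalize the two lemmas once and instantiate them for each vehicle and trajectory.

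\appendices

\section{Extensions}

\emph{All pairs of vertices.}
In~\cite{KTJ} the product condition may be replaced by its disjunction over all pairs of vertices.
This does not change \eqref{eq:explicit} when $m$ is an active slope and $\ell$ is still formed from the active pair.
In particular, it is valid with $m=0$ for axis-aligned rectangles, and for regular, centrally symmetric polygons in rotated coordinates.

To see this, note that a nonpositive product for any pair shows that $G$ meets $K$.
The active slopes form an interval, since they are defined by linear inequalities in $s$.
Every secant slope of $G$ is a weighted average of active slopes, so it is active.
The proof of Lemma~\ref{lem:chord} therefore applies to $G$, with \eqref{eq:rates} in place of \eqref{eq:increasing}.
As $G$ has no endpoints, it meets $D$, and so $\eta(U)\eta(V)\le0$.

\emph{Other shapes.}
The extensions outlined in~\cite[Appendix~B]{KTJ} follow from Theorem~\ref{thm:main}, which already allows asymmetric polygons.
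A convex polygonal obstacle $q+O$ meets $X+P$ exactly when $q\in X+P'$, where $P'=\{p-o: p\in P,\ o\in O\}$ is again a convex polygon.
If the vehicle is a finite union of convex polygons of nonzero area, apply the theorem to each and take the disjunction.

\end{document}
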